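# Observers Linear in the Genus Distinguish Polyhedral Networks under the Agreement Protocol

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This work bounds the number of agents that must be observed in order to tell apart two networks running the linear agreement protocol from a common initial state. The communication graph is assumed to be a polyhedral map, such as a triangulation, on an orientable surface of genus $g$. It is proved that some set of $O(g+1)$ observers, chosen without knowledge of the weights, distinguishes every positive symmetric weighting of the links from every other symmetric weighting. The same observers detect every set of directed link failures, even when the positive nominal weights are not symmetric. The bound does not depend on the number of agents or their degrees, and no genericity of the weights is assumed. Its order is optimal, since $3g$ observers can be necessary. With $O((g+1)(k+1)^2)$ observers, up to $k$ complete failures of symmetric links can also be isolated, provided that the surviving map is polyhedral. By contrast, linearly many observers can be needed on the torus for observability, and also for failure detection if the graph is only assumed to be 3-connected.

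# I. INTRODUCTION

Agents running the agreement protocol move toward their neighbors, so a change in the links alters the dynamics. The change may nevertheless be invisible at the agents being monitored. Rahimian, Ajorlou and Aghdam [1] call two networks distinguishable if some common initial state produces different observed responses. They give sufficient conditions in terms of shortest paths and out-branchings, together with a greedy heuristic for placing observers. This leaves open how many observers are needed to detect, and to isolate, simultaneous changes.

Later work locates single failures from jumps in output derivatives [2] and describes the states from which a change cannot be seen [3, 4]. Exact algebraic tests are given in [5, 6], and [5] also gives graphical conditions for generic weights. These conditions need not apply to a given network, in particular to the unit weights of [1]. Guarantees for all weights follow from zero forcing [7] or from the two-points condition [8]. They require less excitation than is assumed here, but they work by making the whole network observable, which can take a fixed fraction of all agents (Example 3). Monitoring sets of bounded size are known for failures that disconnect large parts of a network [9].

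This paper shows that for meshes on a surface the number of observers is controlled by topology. For every polyhedral map of orientable genus $g$, a set of $O(g+1)$ observers determines all positive symmetric weights (Theorem 1) and detects all directed failures (Theorem 2). Some such maps need $3g$ observers (Example 1). No bound independent of the number of agents appears to have been known, even for the torus.

The proof shows that an invisible change forces the existence of a region that carries part of the topology of the surface and has a short boundary. All such regions can then be hit by $O(g)$ vertices. Contracting sign domains and applying Euler's formula is an idea taken from work on barycentric drawings and eigenvalue multiplicities [10, 11, 12]. The propagation of zeros is zero forcing, and the grouping of cells into strips resembles the region decompositions of [14].

Section II fixes the notation and proves two topological lemmas. Section III constructs the observers and proves the main theorem. Section IV treats link failures and the necessity of the hypotheses, and Section V concludes.

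# II. PRELIMINARIES AND NOTATION

Graphs are finite and simple. Let $G=(V,E)$ and $n=|V|$. A vertex set is *connected* if it induces a connected subgraph. For $Y\subseteq V$, let $\partial Y$ be the set of vertices outside $Y$ with a neighbor in $Y$, and put $\bar Y=Y\cup\partial Y$. The subgraph formed by the edges with an end in $Y$ is denoted by $\Gamma_Y$. The unit vector of a vertex $u$ is $\mathbf e_u$. All constants hidden in $O(\cdot)$ are absolute.

Gordan's alternative is used twice: for a real matrix $D$, either $D\mathbf x>0$ for some $\mathbf x$, or $D^T\mathbf y=0$ for some nonzero $\mathbf y\ge0$.

## 2.1. Graphs on Surfaces

Let $\Sigma$ be a closed connected orientable surface of genus $g$. A graph $G$ embedded in $\Sigma$, with all faces discs, is *polyhedral* if it is 3-connected and every non-contractible closed curve meets it in at least three points. In that case every face is bounded by a cycle, and two distinct facial cycles meet in nothing, one vertex, or one edge [13, Section 5.5]. Every simplicial triangulation is polyhedral.

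A connected subgraph $\Gamma$ inherits a cyclic order of its edges at each vertex. The gaps between consecutive edges are its *corners*, and the cyclic orders determine its *boundary walks*. Capping each walk with a disc gives a closed surface $\Sigma_\Gamma$, whose genus is denoted by $\gamma(\Gamma)$. Let $h(\Gamma)$ be the dimension of the subspace of $H_1(\Sigma;\mathbb Z_2)$ spanned by the cycles of $\Gamma$.

A face $f$ of $\Gamma$ in $\Sigma$ has some number $b_f\ge1$ of boundary walks. The cycle space has dimension $2\gamma(\Gamma)+\sum_f b_f-1$, and its null-homologous part has dimension one less than the number of faces. Hence
$$h(\Gamma)=2\gamma(\Gamma)+\sum_f(b_f-1).\tag{1}$$
Both $\gamma$ and $h$ are monotone under inclusion. Write $\gamma(Y)=\gamma(\Gamma_Y)$ and $h(Y)=h(\Gamma_Y)$. A corner of $\Gamma$ is *occupied* if an edge of $G$ outside $\Gamma$ leaves through it.

**Lemma 1** *Let $\Gamma$ be a connected subgraph of a polyhedral graph $G$, with its vertices partitioned into $S$ and $J\neq\varnothing$. Suppose that no edge of $\Gamma$ has both ends in $J$, and that no boundary walk has occupied corners at both $S$ and $J$. Let $P,N\subseteq S$ be disjoint sets such that every vertex of $J$ has a $\Gamma$-neighbor in each. Let $q$ be the total number of components of $\Gamma[P]$ and $\Gamma[N]$.*

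*Call $j\in J$* quiet *if it has at most two edges outside $\Gamma$ and these end in $J$. Then at most $20\kappa$ vertices of $J$ are not quiet, where $\kappa=q-2+2\gamma(\Gamma)$.*

**Proof:** Consider a boundary walk with an occupied corner at $J$. Its occupied corners cut it into segments of length at least two, each following a facial cycle of $G$. No segment completes its facial cycle, for then its last corner would be unoccupied. Thus each segment has distinct ends.

Suppose that the occupied corners of the walk lie at only two vertices $j,j'$. Two consecutive segments belong to different faces, since the corner between them is occupied. These faces share $j$ and $j'$, so each consists of its segment and the edge $jj'$. The walk therefore consists of these two segments, and $jj'$ is the only edge in its corners. Call such an edge *thin*, and draw it in the corresponding cap of $\Sigma_\Gamma$.

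Every other walk with an occupied corner at $J$ has such corners at three or more distinct vertices. Place a *hub* in its cap and join it once to each of them. A vertex that is not quiet is adjacent to a hub or has at least three thin edges.

Contract the components of $\Gamma[P]$ and $\Gamma[N]$, delete the rest of $S$, and keep one edge from each $j\in J$ to each of $P$ and $N$. A simple bipartite graph with $p\ge3$ vertices in $\Sigma_\Gamma$ has at most $2p-4+4\gamma(\Gamma)$ edges. If there are $r$ hubs with $e\ge3r$ edges in all, this gives $e-2r\le2\kappa$. Hence $e\le6\kappa$.

Let $A$ be the set of vertices with at least three thin edges, and choose three at each. Every subgraph formed by chosen edges inside $A$ has average degree at most six. So some $A'\subseteq A$ with $|A'|\ge|A|/7$ spans no chosen edge. Apply the same edge bound with $J\setminus A'$ on one side, and $A'$ and the contracted components on the other. It gives $|A'|\le2\kappa$, so $|A|\le14\kappa$. ∎

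The sets in the next lemma may share boundary vertices, and their cycles may cross there.

**Lemma 2** *Let $Y_1,\dots,Y_r$ be disjoint connected sets with no edges between them, and suppose that $h(Y_i)\ge2$ for all $i$. Then $r\le60g$ and $\sum_i h(Y_i)\le192g$.*

**Proof:** Extend a spanning tree of $G[Y_i]$ by one edge to each vertex of $\partial Y_i$. Each fundamental cycle of this tree in $\Gamma_{Y_i}$ contains at most one vertex of $\partial Y_i$. Fix $h(Y_i)$ fundamental cycles with independent homology classes.

For each $i$ in some index set, select $k_i\ge1$ of these cycles, and let $\Lambda_i$ be their union with the tree on $Y_i$. Let $A$ be a set of boundary vertices containing every vertex shared by two of the $\Lambda_i$. The claim is that
$$\sum_i(k_i-1)\le2|A|+4g.\tag{2}$$

For a single index this is clear. Otherwise put $\Lambda=\bigcup\Lambda_i$, and assume that $A\subseteq V(\Lambda)$. Suppose that $\Lambda_i$ has $a_i$ vertices in $A$ and $d_i$ edges meeting $A$. Let $\ell_f$ count the corners at $A$ of a face $f$ of $\Lambda$ in $\Sigma$, so that $\sum\ell_f=\sum d_i$.

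Each $\Sigma\setminus\Lambda_i$ is connected, by independence of the homology classes. A disc face with $\ell_f\le1$ would be bounded by a single $\Lambda_i$. It would then equal $\Sigma\setminus\Lambda_i$, which is impossible because that set contains another $Y_j$. Thus $\chi(f)\le\ell_f/2$ for every face, where $\chi$ is the Euler characteristic, and
$$2-2g\le|A|+\sum_i(1-k_i-a_i)+\tfrac12\sum_i d_i .$$
Now $d_i\le a_i+k_i$, and $d_i=0$ if $a_i=0$. Therefore $k_i-1+a_i-d_i/2\ge(k_i-1)/2$, which proves (2).

Select two cycles for every $i$, and let $F_i$ be the set of their boundary vertices, so $|F_i|\le2$. By (2), a maximal family of pairwise disjoint sets $F_i$ has at most $4g$ members. Its union $A_1$ has at most $8g$ vertices, and $|F_i\setminus A_1|\le1$ for all $i$. For each vertex of $\bigcup F_i\setminus A_1$, choose one index whose set contains it. By (2) with $A=A_1$, there are at most $20g$ such vertices. So $|\bigcup F_i|\le28g$, and (2) gives $r\le60g$.

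Finally, let $A_2$ consist of the boundary vertices on all the fixed cycles. Selecting one cycle through each vertex of $A_2$ gives disjoint graphs $\Lambda_i$, so $|A_2|\le r+4g\le64g$. Selecting all the cycles now gives $\sum h(Y_i)\le r+128g+4g\le192g$. ∎

## 2.2. Multi-Agent Systems under the Weighted Agreement Protocol

A *weighting* assigns numbers $a_{uv},a_{vu}\ge0$ to each edge $uv$ of $G$. It is *positive* if all of them are positive, and *symmetric* if $a_{uv}=a_{vu}$ throughout. The agents obey
$$\dot x_u=\sum_{v:\,uv\in E}a_{uv}(x_v-x_u),\qquad\text{that is,}\qquad\dot{\mathbf x}=-L\mathbf x .$$
A weighting is identified with its Laplacian $L$.

Let $L$ be positive, let $s>0$, and put $\boldsymbol\psi=(sI+L)^{-1}\mathbf c$. The following facts are used repeatedly.

- **(F1)** Every component of $\{u:\psi_u>0\}$ contains a vertex with $c_u>0$, namely one where $\boldsymbol\psi$ is largest on that component. The same holds with signs reversed.
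- **(F2)** If $\psi_u=c_u=0$, then $\sum_v a_{uv}\psi_v=0$. So if $u$ has a nonzero neighbor, it has neighbors of both signs.
- **(F3)** For large $s$, the entry $\psi_u$ has the sign of $c_u$ wherever $c_u\ne0$, because $s\boldsymbol\psi\to\mathbf c$.

The entries of $\boldsymbol\psi$ are rational in $s$, so its support is the same for all large $s$. This set is the *spread* $\operatorname{sp}(\mathbf c)$. In a linear space of vectors $\mathbf c$, all members outside finitely many proper subspaces have a spread containing that of every other member.

# III. NETWORKS WITH DISTINGUISHABLE DYNAMICS

The following definition is that of [1], with weights allowed.

**Definition 1** *Two weightings are* distinguishable *from a set $\mathcal O\subseteq V$ of observers if, for some common initial state, the two trajectories of some agent in $\mathcal O$ differ.*

Call $\mathbf c$ *blind* for $L$ if $\mathbf e_o^TL^j\mathbf c=0$ for all $o\in\mathcal O$ and $j\ge0$. Equivalently, $(sI+L)^{-1}\mathbf c$ vanishes on $\mathcal O$ for all $s>0$.

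Two weightings are indistinguishable exactly when $\mathbf e_o^TL_1^j=\mathbf e_o^TL_2^j$ for all $o$ and $j$. By induction on $j$, this holds exactly when all columns of $L_1-L_2$ are blind for $L_1$ [5, 6]. The same induction shows that the columns are then blind for $(L_1+L_2)/2$.

**Example 1** *The graph $K_7$ triangulates the torus. In a triangulation of the sphere, replace each of $g$ faces by a copy of this torus with one face removed. The result is a simplicial triangulation of genus $g$. Give it unit weights.*

*If $u,v$ are two of the four new vertices of a copy, then $\mathbf e_u-\mathbf e_v$ is an eigenvector of $L$. It is blind unless $u$ or $v$ is observed, and then the failure of $uv$ is invisible. Hence $3g$ observers are needed even to detect single failures.*

## 3.1. Blind Vectors

In this subsection and the next, $G$ is polyhedral and $L$ is positive. The set $\mathcal O$ consists of a nonempty set $\mathcal Z$ of *centers* together with at least three neighbors of each center.

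**Lemma 3** *Let $\mathbf c$ be blind, and let $T\ne\varnothing$ and $U$ be disjoint vertex sets. Suppose that $\mathbf c$ is nonzero at every vertex of $T$ and zero outside $T\cup U$, that $\partial U\subseteq T$, and that $U\cap\mathcal O=\varnothing$. Let $q$ be the total number of components induced by $\{t\in T:c_t>0\}$ and by $\{t\in T:c_t<0\}$. Put $S=\operatorname{sp}(\mathbf c)\cup U$.*

*(a) If $q\le2$, then $\Gamma_S$ is connected and $\gamma(S)\ge1$.*

*(b) If $T\cup U$ is connected, then some connected $Y\supseteq S$ contains no center and satisfies $|\partial Y|\le20(q+h(Y))$.*

**Proof:** Take $s$ large, and let $P$ and $N$ be the sets of vertices outside $U$ where $\boldsymbol\psi$ is positive and negative. A component of $G[P]$ or $G[N]$ that misses $T$ has no neighbor in $U$, and so contradicts (F1). By (F3), these two graphs have at most $q$ components in all.

The set $S$ avoids $\mathcal O$, so $J=\partial S$ is nonempty. A vertex of $J$ has no neighbor in $U$, and by (F2) it has neighbors in both $P$ and $N$. Each component of $G[U]$ is attached to $T$. Hence $\Gamma_S$ is connected in both cases, and $S$ is connected in case (b). Lemma 1 applies to $\Gamma_S$, since no corner at $S$ is occupied.

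Let $Y$ consist of $S$ and the quiet vertices. Then $\partial Y$ is the set of non-quiet vertices. A center has three neighbors outside $S$, so it is not in $Y$. Therefore
$$0<|\partial Y|\le20\,(q-2+2\gamma(S)).$$
This gives (a), and by (1) it gives (b). ∎

## 3.2. Locating an Invisible Change

For $Y\subseteq V$, let $m(Y)$ be the number of components of $G-Y$ that contain a center.

**Proposition 1** *There is an absolute constant $C_0$ with the following property. Suppose that one of these conditions holds:*

*(i) some blind vector has exactly two nonzero entries, of opposite signs and at adjacent vertices;*

*(ii) some symmetric matrix $B\ne0$ has zero row sums, has its off-diagonal support on edges of $G$, and has only blind columns.*

*Then there is a connected set $Y$ containing no center such that*
$$h(Y)\ge2\qquad\text{and}\qquad|\partial Y|\le C_0\,(h(Y)+m(Y)).$$

**Proof:** The conclusion holds whenever Lemma 3(b) applies with $q=O(1)$ and $\gamma(S)\ge1$. By Lemma 3(a), the second requirement is automatic if $q\le2$. This settles (i). Assume from now on that (ii) holds and (i) does not.

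Let $H$ be a component of the graph formed by the edges $uv$ with $B_{uv}\neq0$, and replace $B$ by its block on $H$. Blind vectors vanish on $\mathcal O$, so $H$ contains no observer. It has no vertex of degree one, since the column of such a vertex would satisfy (i).

*Step 1: an Euler count.* In $\Sigma_H$, *mark* the cap of a boundary walk if the corresponding face of $H$ in $\Sigma$ contains a center or has several boundary walks. Let $M\ge1$ be the number of marked caps, and put $\mu=M+2\gamma(H)$. By (1), every connected $Y\supseteq V(H)$ containing no center satisfies
$$\mu\le m(Y)+2h(Y).\tag{3}$$

Let $T_0$ be the set of vertices on marked caps, and put $K=H[T_0]$. The unmarked faces of $K$ in $\Sigma_H$ are called *cells*. A cell *encloses* the vertices of $H$ inside it, together with the vertices of $G$ lying in the faces that correspond to its caps. No enclosed vertex is an observer, since each observer lies in the same face of $H$ as a center. Every $G$-neighbor of an enclosed vertex is enclosed by the same cell or lies on its boundary, since unmarked faces have only one boundary walk.

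The following terms describe how the cells fit together.

- A vertex $t\in T_0$ has $k_t\ge1$ marked corners, which divide its $H$-edges into $k_t$ *sectors*. It is a *pinch* if $k_t\ge2$.
- An edge of $K$ is a *chord* if neither side is marked, and *bare* if both sides are. A bare edge forms a sector by itself at each end, and both ends are pinches.
- A *gate* of a cell is a side of a chord on its boundary, or a corner of the cell that fills a whole sector of a pinch.
- A vertex is *plain* if $k_t=1$ and it meets no chord. It has degree two in $K$, and all its other $H$-edges lie in one cell.

Every corner of a cell that is neither a gate nor next to a chord is at a plain vertex.

Let $E_0$ and $E_2$ be the numbers of chords and bare edges. Let $\sigma$ be the number of pinch sectors containing a chord, $\pi$ the number of corner gates, and $\lambda_f$ the number of gates of a cell $f$. Counting edge sides, sectors and gates gives
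$$|E(K)|=\sum_tk_t+E_0-E_2,\qquad\sum_{\text{pinches}}k_t=2E_2+\sigma+\pi,\qquad\sum_f\lambda_f=2E_0+\pi .$$
Substituting these in $2-2\gamma(H)=|T_0|-|E(K)|+M+\sum_f\chi(f)$ yields
$$2\mu-4=\sum_{\text{pinches}}(k_t-2)+\sigma+\sum_{\text{cells}}\bigl(\lambda_f-2\chi(f)\bigr).\tag{4}$$
This identity holds for any nonempty choice of marked caps.

*Step 2: ears.* An *ear* is a disc cell bounded by a cycle $C=t_0t_1\dots t_pt_0$ in which $t_1,\dots,t_{p-1}$ are plain. Every disc cell with at most one gate is an ear.

Given an ear, let $Q$ consist of the vertices of $H$ in its closure other than $t_0,t_p$. For $\mathbf x$ supported on $Q$, the blind vector $\mathbf c=B\mathbf x$ is supported in the closed ear. The submatrix with rows $t_2,\dots,t_p$ and columns $t_1,\dots,t_{p-1}$ is triangular with nonzero diagonal. So $\mathbf c$ can be made positive on $t_2,\dots,t_p$.

Row $t_0$ does not vanish on $Q$. Neither does row $t_1$: otherwise $p=2$ and column $t_1$ is a multiple of $\mathbf e_{t_0}-\mathbf e_{t_2}$, which gives (i). After a small perturbation of $\mathbf x$, the vector $\mathbf c$ is thus nonzero on all of $C$, and each sign occupies at most one arc.

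Apply Lemma 3 with $T=V(C)$ and with $U$ the set of enclosed vertices. Since $q\le2$, the conclusion follows. Assume henceforth that there is no ear. Every term on the right of (4) is then nonnegative.

*Step 3: strips.* Call a cell *special* if it is not a disc with two gates, or if it occupies the first or last corner of a pinch sector containing a chord. By (4), the special cells have $O(\mu)$ gates in all.

The other cells and the bare edges are *tiles*, where the gates of a bare edge are its two end sectors. The two gates of a cell tile are joined along its boundary by two *rails*, possibly of length zero, whose inner vertices are plain. A bare edge is its own rail.

A *joint* is a chord whose two sides are gates of tiles, or a pinch with $k_t=2$ whose two sectors are gates of tiles. Joints string the tiles into paths and cycles, called *strips*.

If a tile has a corner in a pinch sector containing a chord, then both of its gates are chords of that sector. Its whole strip then lies along that sector, is not cyclic, and has no pinch joint. Consequently the rails of a cyclic strip trace out entire marked walks, and there are at most $M$ cyclic strips. Cut each of them at one joint.

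Let $X$ consist of:

- the pinches with $k_t\ge3$;
- the vertices on gates of special cells and on the cut joints;
- one vertex of each marked walk.

Then $X$ contains every pinch that meets a chord, and all vertices of the end gates of every strip. Let $X'$ consist of $X$ and the neighbors of its vertices along marked walks. By (4), any $W\subseteq T_0$ has at most $2|W|+2\mu$ marked corners. Since $|X|=O(\mu)$, the set $X'$ has $O(\mu)$ vertices and $O(\mu)$ marked corners.

By Gordan's alternative, one of the next two steps applies.

*Step 4: some nonzero $\mathbf y\ge0$ supported on $T_0\setminus X'$ satisfies $B\mathbf y=0$.* If $\mathbf y$ vanishes at $t$ and at all but one of its $K$-neighbors, the equation at $t$ forces it to vanish at the remaining one. So two consecutive zeros propagate along plain vertices. Starting from $X$, this shows that $\mathbf y$ vanishes on the boundaries of all special cells. It is therefore nonzero somewhere on a strip.

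Orient that strip, and take the first tile on whose boundary $\mathbf y$ is nonzero. The vector $\mathbf y$ vanishes on the entrance gate, so it is nonzero at the second vertex of some rail. The first vertex $v$ of this rail is then outside $X$, so the entrance is a joint.

Suppose that this joint is a chord. Then $v$ is not a pinch and all its chords are joints. All its other $K$-neighbors lie on earlier tiles, which contradicts the equation at $v$. The same contradiction arises if the tile is a bare edge. Hence $v$ is a pinch joint with two $K$-neighbors $a,b$ on the tile, and $B_{va}y_a+B_{vb}y_b=0$. Since $\mathbf y\ge0$,
$$B_{va}B_{vb}<0.\tag{5}$$

The same argument from the other end of the strip shows that there is a later pinch joint. Let $v'$ be the next one after $v$. The rail vertices between $v$ and $v'$ are not pinches, so each occurs only once. The tiles between $v$ and $v'$ thus form a disc, bounded by a cycle $C$ made of two $v$–$v'$ paths. Both paths have inner vertices, since otherwise the disc would be an ear.

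Let $Q$ be the set of vertices of $H$ in this closed disc other than $v,v'$, and put $Q_C=Q\cap V(C)$. All $H$-edges at $Q$ lie in the disc. Propagation of zeros through its tiles, as above, gives the following.

> (∗) If $\mathbf w$ is supported on $T_0$, vanishes at $v,a,b$, and satisfies $B\mathbf w=0$ on $Q$, then it vanishes on $C$.

Suppose that some $\mathbf x$ supported on $Q$ makes $B\mathbf x$ positive on the inner vertices of one path and negative on those of the other. Perturb $\mathbf x$ so that $B\mathbf x$ is also nonzero at $v$ and $v'$. Lemma 3 then applies with $T=V(C)$, with $U$ the enclosed vertices, and with $q=2$, and the conclusion follows.

Otherwise, Gordan's alternative gives $\mathbf w\neq0$ supported on $Q_C$, nonnegative on one path and nonpositive on the other, with $B\mathbf w=0$ on $Q$. By (∗), $(w_a,w_b)\ne(0,0)$, so $(B\mathbf w)_v\ne0$ by (5). The column sums of $B$ vanish, so $B\mathbf w$ is a nonzero multiple of $\mathbf e_v-\mathbf e_{v'}$. Lemma 3(a) gives
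$$\gamma(\operatorname{sp}(B\mathbf w))\ge1.\tag{6}$$

This spread need not be connected, so it is enlarged. Let $R$ be the tile preceding $v$. Let $Q^+$ consist of $Q$, $v$ and the plain vertices of $R$, and let $T$ consist of the vertices of $C$ and of the rails of $R$. Every vertex of $T$ has an $H$-neighbor in $Q^+$.

Remove from $T$ the vertex $v$ and its at most four $K$-neighbors. The remaining rows of $B$, restricted to the columns $Q^+$, are independent, by (∗) and propagation along the rails of $R$. So $B\mathbf x$ is positive on these rows for a nonempty open set of vectors $\mathbf x$ supported on $Q^+$. For a generic such $\mathbf x$, the vector $B\mathbf x$ is nonzero on all of $T$, and its spread contains that of $B\mathbf w$.

The connected set $T$ is covered by four paths and has at most five negative vertices, so $q=O(1)$. Let $U$ be the set of vertices enclosed by $R$ and by the tiles of the disc. Lemma 3(b) and (6) give the conclusion.

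*Step 5: some $\mathbf x$ satisfies $B\mathbf x>0$ on $T_0\setminus X'$.* Take $\mathbf x$ generic. Then $\mathbf c=B\mathbf x$ is nonzero on all of $V(H)$, and $S_0=\operatorname{sp}(\mathbf c)$ contains the spread of every vector in the range of $B$. By (F1) and (F3), $S_0$ is connected and contains $V(H)$.

Apply Lemma 3(b) with $T=T_0$ and with $U$ the set of all enclosed vertices. The marked walks cover $T_0$ and have $O(\mu)$ corners at negative vertices, so $q=O(\mu)$. By (3), the resulting set $Y$ satisfies the required bound on $|\partial Y|$. It remains to prove $\gamma(S_0)\ge1$, which gives $h(Y)\ge2$.

Suppose that $\gamma(S_0)=0$, so that $\Gamma_{S_0}$, with its cyclic orders, is drawn in a sphere. Since $G$ is connected and $S_0$ avoids $\mathcal O$, some $z\in\partial S_0$ is a center or has a neighbor outside $\bar S_0$. Now mark only the face of $H$ in this sphere that contains $z$. The left side of (4) becomes $-2$, so there is an ear $\Delta$ for this marking. Let $C$ be its cycle.

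The construction in Step 2 gives a vector $\mathbf c'$ in the range of $B$ that is supported in the closed ear and nonzero on $C$, with each sign occupying at most one arc of $C$. Take $s$ large. Let $P$ and $N$ be the sets of vertices not inside $\Delta$ at which $(sI+L)^{-1}\mathbf c'$ is positive and negative. Every nonzero vertex lies in $S_0$, so all its edges are drawn in the sphere.

Let $\Gamma$ consist of the edges that meet $P\cup N$ and are not inside $\Delta$, and put $J=V(\Gamma)\setminus(P\cup N)$. By (F1), $\Gamma$ is connected, and $\Gamma[P]$ and $\Gamma[N]$ have at most one component each. By (F2), every vertex of $J$ has $\Gamma$-neighbors in both sets. The only occupied corners at $P\cup N$ are on the boundary walk of $\Delta$, which avoids $J$. Lemma 1, with $\gamma(\Gamma)=0$, shows that every vertex of $J$ is quiet.

Consequently, every $G$-neighbor of a vertex of $V(\Gamma)\setminus V(C)$ lies in $V(\Gamma)$. Following a path of $\Gamma_{S_0}$ from $C$ to $z$ outside $\Delta$ shows that $z\in J$. So all neighbors of $z$ lie in $\bar S_0$, and at most two lie outside $S_0$. This contradicts the choice of $z$. ∎

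## 3.3. Choice of Observers

Fix an integer $k\ge0$. Given the current set $\mathcal Z$ of centers, call a connected set $Y$ *admissible* if it avoids $\mathcal Z$, every component of $G-Y$ meets $\mathcal Z$, and
$$h(Y)\ge2,\qquad|\partial Y|\le(C_0+1)\,(h(Y)+m(Y)+k).$$

**Procedure 1** Determine the Observers

**Input:** the embedded graph $G$ and the integer $k$

1. Set $\mathcal Z=\{z_0\}$ for any vertex $z_0$.
2. While an admissible set exists, choose an inclusion-minimal one $Y$. Add to $\mathcal Z$ the set $\partial Y$ and one vertex of $Y$ adjacent to $\partial Y$.
3. Let $\mathcal O$ consist of $\mathcal Z$ and $\min\{k+3,\deg z\}$ neighbors of each $z\in\mathcal Z$.

**Output:** $\mathcal O$

**Lemma 4** *Procedure 1 returns at most $(k+4)(1+C_1g(k+1))$ observers, where $C_1$ is an absolute constant.*

**Proof:** Let $Y_1,\dots,Y_r$ be the chosen sets, and let $y_i$ be the center added in $Y_i$. It is shown first, by induction on $j$, that $Y_j\cap\bar Y_i=\varnothing$ for $i<j$.

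The set $Y_j$ is connected and avoids $\partial Y_i$ and $y_i$, so the only alternative is $Y_j\subsetneq Y_i$. By induction, $y_i$ is the only center in $Y_i$ at stage $j$, and it has a neighbor outside $Y_i$. Every component of $G-Y_j$ therefore contains a component of $G-Y_i$, and hence a center chosen before stage $i$. So $Y_j$ was admissible at stage $i$, contrary to minimality. Lemma 2 now gives $r\le60g$ and $\sum h(Y_i)\le192g$.

Each component $D$ of $G-Y_i$ that misses $z_0$ contains some $\bar Y_j$. Assign to $(i,D)$ such an index $j$ with $Y_j$ nearest to $z_0$. This assignment is injective. Indeed, suppose that $(i,D)$ and $(i',D')$ are both assigned $j$, with $i\ne i'$. A shortest path from $z_0$ to $Y_j$ meets both $Y_i$ and $Y_{i'}$, say $Y_{i'}$ last. Then $\bar Y_{i'}\subseteq D$ and $Y_{i'}$ is nearer to $z_0$ than $Y_j$, a contradiction.

Thus $\sum m(Y_i)\le2r$, and $|\mathcal Z|\le1+\sum(|\partial Y_i|+1)\le1+C_1g(k+1)$. ∎

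## 3.4. The Main Theorem

**Theorem 1** *Let $G$ be polyhedral on an orientable surface of genus $g$, let $k\ge0$, and let $\mathcal O$ be the output of Procedure 1, so that*
$$|\mathcal O|\le(k+4)\bigl(1+C_1g(k+1)\bigr).$$
*Let $L_1$ be a symmetric weighting that vanishes on at most $k$ edges and whose positive edges form a polyhedral spanning subgraph. Then $L_1$ is distinguishable from $\mathcal O$ from every other symmetric weighting of $G$.*

*In particular, for $k=0$, at most $4+4C_1g$ observers determine every positive symmetric weighting.*

**Proof:** Suppose that a symmetric weighting $L_2\ne L_1$ is indistinguishable from $L_1$. Put $L=(L_1+L_2)/2$ and $B=L_1-L_2$, and let $G'$ be the subgraph on which $L$ is positive. This subgraph contains the support of $L_1$, so it is polyhedral and lacks at most $k$ edges of $G$. It also contains every edge on which $B$ is nonzero, and the columns of $B$ are blind for $L$.

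Each center retains at least three observed neighbors in $G'$. Discard the observers that are neither centers nor $G'$-neighbors of centers, and apply Proposition 1(ii) in $G'$ to obtain a set $Y$.

On returning to $G$, the size of $\partial Y$ increases by at most $k$, the number $m(Y)$ decreases by at most $k$, and $h(Y)$ does not decrease. Now add to $Y$ all components of $G-Y$ that contain no center. This preserves connectedness and $m(Y)$, does not enlarge $\partial Y$, and does not decrease $h(Y)$. The resulting set is admissible, which contradicts the termination of Procedure 1. ∎

Together with Example 1, Theorem 1 shows that the worst-case number of observers for positive symmetric weights on polyhedral maps of genus $g\ge1$ is $\Theta(g)$.

# IV. DETECTION AND ISOLATION OF LINK FAILURES

For detection, symmetry is not needed, and links may fail in one direction only.

**Theorem 2** *Let $G$ be polyhedral on an orientable surface of genus $g$, and let $\mathcal O$ be the set of at most $4+4C_1g$ observers returned by Procedure 1 with $k=0$. Let $L_1$ be any positive weighting. If $L_2\neq L_1$ is obtained by reducing or deleting any set of directed weights, then $L_1$ and $L_2$ are distinguishable from $\mathcal O$.*

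**Proof:** Suppose not. The matrix $B=L_1-L_2$ is the Laplacian of the digraph of lost weights. For $o\in\mathcal O$ and $s>0$, the row vector $\boldsymbol\eta=\mathbf e_o^T(sI+L_1)^{-1}$ is positive and satisfies $\boldsymbol\eta B=0$.

Thus $\boldsymbol\eta$ is a positive stationary measure of the Markov chain with generator $-B$. Every weak component of the loss digraph is therefore strongly connected. On each component, $\boldsymbol\eta$ is proportional to a positive stationary vector $\boldsymbol\rho$ that does not depend on $o$ or $s$.

For any weakened link $uv$, the vector $\rho_v\mathbf e_u-\rho_u\mathbf e_v$ is then blind for $L_1$. Proposition 1(i) gives a set $Y$. Adding the components of $G-Y$ without centers makes it admissible, a contradiction. ∎

When the nominal weights are known, one experiment is enough for isolation.

**Corollary 1** *In the setting of Theorem 1, fix positive symmetric nominal weights. For almost every known initial state, the outputs of $\mathcal O$ on any time interval determine the set $F$ of failed links among all subsets of $E$, whenever $|F|\le k$ and $G-F$ is polyhedral.*

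**Proof:** As in [1, Theorem 2], the initial states on which two distinguishable weightings give equal outputs form a proper subspace. There are finitely many pairs of failure sets, and the outputs are analytic in time. ∎

**Remark 1** *Every admissible set $Y$ is a component of $G-\partial Y$, and $|\partial Y|=O(g+k)$ by the proof of Lemma 4. So Procedure 1 runs in polynomial time for fixed $g$ and $k$. Given the rows $\mathbf e_o^TL_1^j$ for $j\le n$, the weighting in Theorem 1 is the unique symmetric weighting $L$ that solves the linear equations $\mathbf e_o^TL_1^jL=\mathbf e_o^TL_1^{j+1}$ for $o\in\mathcal O$ and $0\le j<n$.*

The next example shows that 3-connectivity alone does not suffice on the torus.

**Example 2** *Take disjoint vertex pairs $J_1,\dots,J_p$, indexed cyclically, with $p\ge3$. For each $i$, add adjacent vertices $u_i,v_i$, both joined to all of $J_i\cup J_{i+1}$. This graph is 3-connected and has $n=4p$ vertices.*

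*The $i$-th piece can be drawn in a cylinder with $J_i$ and $J_{i+1}$ on its two boundary circles, so the graph embeds in the torus. With unit weights, $\mathbf e_{u_i}-\mathbf e_{v_i}$ is an eigenvector. Hence $n/4$ observers are needed to detect all single failures.*

The last example shows that Theorem 1 does not follow from observability, and that it needs symmetric weights.

**Example 3** *Take the $p\times p$ square grid on the torus, with $p\ge4$. In each face insert a 4-cycle with one diagonal $ww'$, and join each new vertex to the two ends of one side of the face, in cyclic order. This gives a triangulation with $n=5p^2$ vertices.*

*With unit weights, the vector $\mathbf u$ that alternates $\pm1$ on one inserted cycle and vanishes elsewhere is an eigenvector with eigenvalue $6$. Observability therefore needs $n/5$ observers, and so does zero forcing.*

*Moreover, $L+\varepsilon\mathbf u(\mathbf e_w-\mathbf e_{w'})^T$ is a positive, non-symmetric weighting for small $\varepsilon\neq0$. It is indistinguishable from $L$ unless that cycle contains an observer. Thus identifying directed weights also needs $n/5$ observers, whereas Theorems 1 and 2 use a bounded number on this graph.*

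# V. CONCLUSIONS

On polyhedral maps of orientable genus $g\ge1$, the worst-case number of observers needed to determine positive symmetric weights, or to detect arbitrary directed link failures, is of order $g$. It does not grow with the number of agents, and one placement works for all weights. The reason is that an invisible change produces a region with nontrivial homology and a short boundary, and a surface has room for only a few such regions.

The results assume exact measurements and a known initial state. The constants obtained are large, and the dependence on $k$ is not claimed to be optimal. The best constant, non-orientable surfaces, and sensitivity to noise remain open.
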